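# How Much State Does Content Addressing Need? Tight Bounds for Selective State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Arda, Cayci and Eryilmaz (2026) separate softmax attention from selective state-space models (SSMs) on an in-context regression task with $R$ content keys. Their lower bound of $\Omega(R/\log R)$ real state coordinates is a logarithm short of their construction, and it allows sigmoid gates only in the first layer. We remove both limitations. For their class, sublinear regret needs $\Theta(R)$ coordinates. For fixed-depth stacks with gates in every layer, we determine the trade-off between state and regret. At horizons $T$ polynomial in $R$, with weights as large as $\exp(\mathrm{poly}(T))$, regret $\varepsilon T$ needs
$$\Theta\big(R\log(1/\varepsilon)/\log R\big)$$
coordinates, down to $\varepsilon\asymp T^{-1/2}$. No finite precision is assumed. Using a recent sparse-polynomial identity of Frijio, we also show that some hypothesis on the weights is necessary: without one, $o(R/\log R)$ coordinates suffice for sublinear regret.

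## 1 Introduction

An attention layer can return to a past token after seeing a query. An SSM must decide what to keep before the query arrives. When the state has finitely many bits, a counting argument measures the cost of this constraint. When the state is real-valued, one coordinate can hold arbitrarily many bits, and the cost depends on how many of them the architecture can read back.

Arda, Cayci and Eryilmaz (2026), henceforth ACE, study this question for linear regression in which each response is tied to an earlier regressor by one of $R$ keys. Softmax attention of width $O(\log R)$ attains $O(\sqrt T)$ Bayes regret, and so does a selective SSM with $O(R)$ state coordinates (their Proposition 4). Their Theorem 3(c) shows that $o(R/\log R)$ coordinates force linear regret, provided that only the first layer is selective. They leave stacks with gates in every layer open (their Appendix F.3.3), although practical models are built that way.

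**Contributions.** We treat three classes, summarized in Table 1.

- **First-layer selectivity: the logarithm can be removed.** At fixed depth, addressing capacity is at most a constant times the state dimension. Hence $\Theta(R)$ coordinates are necessary and sufficient for sublinear regret (Theorem 1).

- **Selectivity in every layer: a coordinate is worth $\Theta(\log R)$ bits.** Our main result is a regret floor for fully selective stacks that depends only doubly logarithmically on the weights (Theorem 2). An eight-layer construction matches it at polynomial horizons (Proposition 1, Corollary 1).

- **Unrestricted weights: the separation survives, but the $R/\log R$ floor fails.** Sublinear regret still needs $\Omega(R^{1/4})$ coordinates (Theorem 3), while $o(R/\log R)$ suffice (Proposition 2).

| Gates | Weights | Regret | ACE | This paper |
|---|---|---|---|---|
| first layer | arbitrary | $o(T)$ | $\Omega(R/\log R)$, $O(R)$ | $\Theta(R)$ |
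| any layer | $\le e^{\mathrm{poly}(T)}$ | $O(\sqrt T)$ | $O(R)$ | $\Theta(R)$ |
| any layer | $\le e^{\mathrm{poly}(T)}$ | $\varepsilon T$, with $T\le\mathrm{poly}(R)$ | $O(R)$ | $\Theta(R\log(1/\varepsilon)/\log R)$ |
| any layer | arbitrary | $o(T)$ | $O(R)$ | $\Omega(R^{1/4})$, $o(R/\log R)$ |

*Table 1: Total state dimension needed at fixed depth.*

**Related work.** Most recall lower bounds for recurrent models count bits of state (Wen et al., 2024; Bhattamishra et al., 2024; Koren et al., 2026). At infinite precision, Kozachinskiy (2025) treats a summary of the input as the parameter of a hypothesis class and bounds its VC dimension. Kozachinskiy, Opazo and Urrutia (2026) apply this idea to indexing by RNNs and SSMs, and Dooley et al. (2026) apply it to deep Transformers. Both rely on Karpinski and Macintyre (1997). Theorem 3 uses the same method, which yields only a fourth root here. We know of no earlier near-linear bound on real-valued state with sigmoid gates above the first layer.

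Our proofs use several existing tools. Theorem 1 keeps ACE's conditioning argument and replaces the covering bound of Zhang and Kileel (2023) by a dimension-free one, which appears as Lemma A.1 of PW-UCB (2026). Theorem 2 combines the layerwise counting of Bartlett, Maiorov and Meir (1998) with low-degree approximation of the sigmoid. Such approximations are used for circuit lower bounds by Siu et al. (1994) and, in piecewise Taylor form, by Li et al. (2026). Our constructions adapt bit extraction (Bartlett et al., 1998, 2019) to digits written online into a recurrent state.

## 2 Setup

We use ACE's content-routing model.

**Data-generating process.** Draw $\theta\sim\mathcal N(0,\Sigma_\theta)$, $x_s\sim\mathcal N(0,\Sigma_x)$ and $\epsilon_s\sim\mathcal N(0,\sigma^2)$ independently, where $\theta,x_s\in\mathbb R^p$ and all covariances are positive definite. The codebook $\psi^{(1)},\dots,\psi^{(R)}$ consists of unit vectors of dimension $d_{\rm key}=\Theta(\log R)$, with pairwise inner products below $1/3$ in absolute value. Time is divided into cycles of length $R$. Each cycle lists the codebook in an independent uniformly random order, and $\psi_s$ is the key at time $s$.

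For $s>R$, let $\rho(s)$ be the previous time at which $\psi_s$ occurred, and set $y_s=x_{\rho(s)}^\top\theta+\epsilon_s$. For $s\le R$, set $y_s=0$. The token at time $t$ is $z_t=(\psi_{t+1},x_{t+1},y_t,\psi_t,x_t)$.

**Bayes regret.** A predictor outputs $g_t=g(z_{1:t})$. With $g_t^{\rm Bayes}=\mathbb E[y_{t+1}\mid z_{1:t}]$, its regret is
$$\mathrm{Reg}_T(g)=\sum_{t\le T}\mathbb E\,(g_t-g_t^{\rm Bayes})^2 .$$
All statements assume that $R$ is large and $T\ge R^2$, which covers ACE's regime. The positive constants $c,C$ may change between lines. They depend only on $p,\Sigma_x,\Sigma_\theta,\sigma^2$ and the constant in $d_{\rm key}$. We take $\Sigma_x=I$, since absorbing the whitening into the embedding changes the size of the weights by at most a constant factor.

**Addressing capacity.** Fix $t\ge R$. The key $\psi_{t+1}$ is uniform over the $N_t$ keys not yet used in its cycle. For each such candidate $q$, let $X_q$ be its latest regressor and let $g_{t,q}$ be the output when $\psi_{t+1}=\psi^{(q)}$. Put $G_t=(g_{t,q})_q$.

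Let $a_t=\|\mathbb E[\theta\mid z_{1:t}]\|$, and let $Z_q$ be the coordinate of $X_q$ along this posterior mean (along a fixed direction if $a_t=0$). Let $\mathcal C_t$ record the history except for $\psi_{t+1}$ and $Z=(Z_q)_q$. No observed response uses a candidate regressor. So, given $\mathcal C_t$, the number $a_t$ is known, $Z\sim\mathcal N(0,I_{N_t})$, and the Bayes prediction for $q$ is $a_tZ_q$. ACE define, with $0/0=0$,
$$\mathrm{Cap}_t(g)=\sum_q\frac{\mathbb E[g_{t,q}Z_q\mid\mathcal C_t]^2}{\mathbb E[g_{t,q}^2\mid\mathcal C_t]} .$$

### 2.1 Architecture classes

A stack embeds each token into a residual stream $e_t\in\mathbb R^{d_e}$, applies $D$ layers, and reads out a scalar. A layer has $H$ heads, each with a state in $\mathbb R^d$ that starts at zero. A head computes
$$\tilde e_t=\sum_{j<d_{\rm conv}}C_j\odot e_{t-j},\qquad h_t=\Phi_th_{t-1}+(W_K\tilde e_t)\odot(W_V\tilde e_t),\qquad o_t=(W_Q\tilde e_t)\odot h_t,$$
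and adds $W_Oo_t$ to the stream. Every projection may have a bias. The transition $\Phi_t$ is one of
$$\Phi,\qquad \alpha_tI,\qquad \operatorname{diag}(\boldsymbol\alpha_t),\qquad I-\alpha_tk_tk_t^\top,\qquad \operatorname{diag}(\boldsymbol\alpha_t)+r_t^{\rm out}(r_t^{\rm in})^\top .$$
Here $\Phi$ is a fixed matrix, and $k_t,r_t^{\rm out},r_t^{\rm in}$ are affine in $\tilde e_t$. Each gate applies $\operatorname{sig}(x)=1/(1+e^{-x})$ to an affine function of $\tilde e_t$.

ACE's class $\mathcal F^{\rm sel}(D,d,H,d_{\rm conv})$ requires fixed transitions after the first layer. The *fully selective* class $\mathcal F^{\rm all}(D,d,H,d_{\rm conv})$ drops this requirement. The total state dimension is $S=DHd$. A stack has *size at most $B$*, where $B\ge3$, if the absolute values of all its parameters sum to at most $B$. Weights and states are exact real numbers, and transitions may be unstable.

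## 3 Case 1: selectivity in the first layer

ACE bound the capacity of $\mathcal F^{\rm sel}$ by $C_DS\log R$, with an unspecified dependence on depth. The logarithm comes from the ambient dimension in a covering bound, and it can be avoided.

**Theorem 1 (First-layer floor).** *Every $g\in\mathcal F^{\rm sel}(D,d,H,d_{\rm conv})$ satisfies $\mathrm{Cap}_t(g)\le CDS$ almost surely for all $t\ge R$. Consequently, $\mathrm{Reg}_T(g)\ge cT$ whenever $DS\le cR$.*

**Architectural lessons.** ACE's two-layer construction has $S=4pR$ and regret $O(\sqrt T)$. It is therefore optimal in its class up to a constant factor. In this class, merely sublinear regret needs the same order of state as regret $O(\sqrt T)$.

## 4 Case 2: selectivity in every layer

Gates above the first layer see nonlinear functions of the candidates, so conditioning on them destroys Gaussianity. We instead count the prediction vectors that a stack can produce across all $R$ queries.

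### 4.1 Case 2.a: bounded weights

If the stack can amplify errors by a factor $M$, rounding its state costs about $\log M$ bits per coordinate, which is too many. We leave the state exact and replace the sigmoid by a piecewise polynomial of degree about $\log M$. Counting sign patterns then costs only about $\log\log M$ bits per coordinate.

**Theorem 2 (Fully selective floor).** *Every $g\in\mathcal F^{\rm all}(D,d,H,d_{\rm conv})$ of size at most $B$ satisfies*
$$\mathrm{Reg}_T(g)\ \ge\ cT\exp\!\Big(-\frac{CD^3S\log(T\log B)}{R}\Big)-1 .$$

The matching construction quantizes each regressor, packs several quantized values into one coordinate, and unpacks the requested value with later gates.

**Proposition 1 (Packed cache).** *For every codebook and every $\varepsilon\in[T^{-1/2},1/2]$, some $g\in\mathcal F^{\rm all}(8,d,1,2)$ of size at most $T^C$ satisfies*
$$S\le CR\min\Big\{1,\frac{\log(1/\varepsilon)}{\log R}\Big\},\qquad \mathrm{Reg}_T(g)\le C\varepsilon T .$$

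**Corollary 1 (State–regret law).** *Fix $D\ge8$ and $\kappa\ge2$. Let $S^\star(\varepsilon)$ be the least state dimension of a fully selective stack with depth at most $D$, size at most $\exp(T^\kappa)$ and regret at most $\varepsilon T$.*

*(a) If $T\le R^\kappa$, then $S^\star(\varepsilon)=\Theta(R\log(1/\varepsilon)/\log R)$ uniformly for $CT^{-1/2}\le\varepsilon\le c$. In particular, a state budget $S$ permits sublinear regret if and only if $S=\omega(R/\log R)$.*

*(b) For all $T\ge R^2$ and fixed $\gamma\in(0,1/2]$, $S^\star(CT^{-\gamma})=\Theta(R)$.*

*Proof.* If the regret is at most $\varepsilon T$ and $\varepsilon T\ge1$, the exponential in Theorem 2 is at most $2\varepsilon/c$. For $\varepsilon$ below a constant, this gives $S=\Omega_{D,\kappa}(R\log(1/\varepsilon)/\log T)$. Proposition 1, applied with $\varepsilon/C$, gives the upper bounds. ∎

**Architectural lessons.** At the rate $O(\sqrt T)$, gates in later layers save only a constant factor of state. The gap between attention's $O(\log R)$ width and the SSM's $\Theta(R)$ state remains. At coarse accuracy, later gates save a logarithmic factor by making lossy storage possible. Theorem 1 and Proposition 1 thus separate $\mathcal F^{\rm all}$ from $\mathcal F^{\rm sel}$.

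### 4.2 Case 2.b: unrestricted weights

The exponential separation from attention needs no hypothesis on the weights.

**Theorem 3 (Weight-free floor).** *Every $g\in\mathcal F^{\rm all}(D,d,H,d_{\rm conv})$ with $S\le cR^{1/4}$ has $\mathrm{Reg}_T(g)\ge cT$.*

The sharp law does need one. The next result uses a theorem from a recent preprint of Frijio (2026), stated in Appendix B.3. Nothing else in this paper depends on that theorem.

**Proposition 2 (Denser packing).** *For every codebook and every $\varepsilon\in[R^{-1/2},1/2]$, some $g\in\mathcal F^{\rm all}(10,d,1,2)$ satisfies*
$$S\le\frac{CR\log(1/\varepsilon)}{\log R\,(\log\log R)^{1/4}},\qquad \mathrm{Reg}_T(g)\le C\varepsilon T .$$

**Architectural lessons.** Taking $\log(1/\varepsilon)=(\log\log R)^{1/8}$ gives sublinear regret with $S=o(R/\log R)$. So ACE's Theorem 3(c), which is uniform over all weights, becomes false if $\mathcal F^{\rm sel}$ is replaced by $\mathcal F^{\rm all}$. By Theorem 2, any such example at a polynomial horizon has size $\exp(R^{\omega(1)})$.

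## 5 Conclusion

We determined, up to constant factors at fixed depth, the state needed for content addressing by first-layer-selective stacks, and by fully selective stacks with at most exponentially large weights. Two gaps remain. For unrestricted weights, our bounds are polynomially far apart. For superpolynomial horizons and small constant $\varepsilon$, they are $\Omega(R/\log T)$ and $O(R/\log R)$.

## Appendix A. Floors: proofs

We first reduce one prediction step to a small circuit (§A.1). We then prove Theorems 1, 2 and 3 in turn (§A.2–A.4).

### A.1 Regret and the one-step circuit

Let $\Omega_t$ be the diagonal matrix with entries $\mathbb E[g_{t,q}Z_q\mid\mathcal C_t]/\mathbb E[g_{t,q}^2\mid\mathcal C_t]$. As in ACE's Appendix F.3, averaging over the next key and applying least squares in each coordinate gives
$$\mathbb E(g_t-g_t^{\rm Bayes})^2=\frac{\mathbb E\|G_t-a_tZ\|^2}{N_t}\ \ge\ \mathbb E\Big[a_t^2\Big(1-\frac{\mathrm{Cap}_t(g)}{N_t}\Big)\Big],\tag{1}$$
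$$\mathrm{Cap}_t(g)=N_t-\mathbb E\big[\|Z-\Omega_tG_t\|^2\mid\mathcal C_t\big].\tag{2}$$

Let $\mathcal T=\{t\in[T/2,T]:N_t\ge R/2\}$, so that $|\mathcal T|\ge T/5$. The posterior mean converges to $\theta$ in $L^2$ as the number $t-R$ of responses grows. Hence there is a constant $a_0\in(0,1]$ with
$$\mathbb P(a_t\ge a_0)\ge1/2\qquad(t\in\mathcal T).\tag{3}$$

We use Warren's bound in the following form (Warren, 1968; Goldberg and Jerrum, 1995). If $J\ge m$, then $J$ real polynomials of degree at most $k$ in $m$ variables realize at most $(8ekJ/m)^m$ sign vectors in $\{-1,0,1\}^J$. By padding, the count is at most $(22kJ)^m$ for every $J\ge1$.

The *features* $f^{(r)}$ of layer $r$ are all the affine functions of convolved tokens that the layer uses. These are the two write factors, the read factor, the gate preactivations and the rank-one directions, so there are at most $6Hd$ of them. Let $o^{(r)}$ collect the layer's reads, and let $f^{(D+1)}$ be the prediction.

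**Lemma 1 (One-step circuit).** *Let $g\in\mathcal F^{\rm all}$ have size at most $B$, and put $m=7S+1$. There is a vector $\vartheta_t\in\mathbb R^m$, determined by the history without $\psi_{t+1}$, such that $g_{t,q}=F_q(\vartheta_t)$. Writing $\vartheta=(\vartheta^{(1)},\dots,\vartheta^{(D+1)},h^{(1)},\dots,h^{(D)})$, the function $F_q=f^{(D+1)}$ is computed by*
$$f^{(r)}=\vartheta^{(r)}+A^{(r)}\big(\psi^{(q)},o^{(1)},\dots,o^{(r-1)}\big),\qquad o^{(r)}=P^{(r)}\big(f^{(r)},\operatorname{sig}(f^{(r)}_{\rm gate}),h^{(r)}\big).\tag{4}$$
*The matrices $A^{(r)}$ have absolute row sums at most $B^3$. Each coordinate of $P^{(r)}$ is a polynomial with absolute coefficient sum at most $d+B+2$, whose monomials contain at most one gate and at most four other factors. Neither $A^{(r)}$ nor $P^{(r)}$ depends on $t$, and $\vartheta_t^{(1)}$ is affine in the tokens.*

*Proof.* Take $h^{(r)}$ to be the states of layer $r$ at time $t-1$. The key $\psi_{t+1}$ occurs only in $z_t$, so it affects neither these states nor the residual stream at earlier times.

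The input to layer $r$ at time $t$ is the embedding of $z_t$ plus the output projections of $o^{(1)},\dots,o^{(r-1)}$. Substitute this into the features. Let $A^{(r)}$ be the coefficient matrix of the key and the reads, and put all remaining terms in $\vartheta^{(r)}$, padded with zeros if necessary. Each row of $A^{(r)}$ comes from a product of at most three parameter matrices, each with row sums at most $B$.

Finally, $P^{(r)}$ is the formula for $o_t$ in §2.1. Its longest monomials come from the delta rule. They contain a gate, a read factor, two direction coordinates and a state coordinate. ∎

### A.2 Proof of Theorem 1

The next lemma is the dimension-free estimate credited in §1. We include its proof for completeness.

**Lemma 2 (Polynomial directions).** *Let $\Psi:\mathbb R^m\to\mathbb R^N$ be a polynomial map of degree at most $k$, where $k\ge1$. Put $\mathcal U=\{\Psi(x)/\|\Psi(x)\|:\Psi(x)\ne0\}$. For $Z\sim\mathcal N(0,I_N)$, with an empty supremum read as zero,*
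$$\mathbb E\sup_{u\in\mathcal U}\langle Z,u\rangle^2\le Cm\log(2k).$$

*Proof.* Take $\nu$ points of $\mathcal U$ at pairwise distance at least $\delta$. A uniformly random hyperplane through the origin separates a given pair with probability at least $\delta/\pi$. Among $J=m+\lfloor2\pi\delta^{-1}\log\nu\rfloor$ independent hyperplanes, the expected number of pairs never separated is at most $\binom\nu2\nu^{-2}<1$.

So there are normals $w_1,\dots,w_J$ for which the polynomials $\langle w_j,\Psi\rangle$ realize at least $\nu$ sign vectors. With $s=\nu^{1/m}$, Warren's bound gives
$$s\le8ek(1+2\pi\delta^{-1}\log s)\le8ek(1+2\pi/\delta)\sqrt s .$$
Thus $\mathcal U$ has $\delta$-entropy at most $2m\log(8ek(1+2\pi/\delta))$. Dudley's integral gives $\mathbb E\sup_{\mathcal U}|\langle Z,u\rangle|\le C\sqrt{m\log(2k)}$. This supremum is $1$-Lipschitz in $Z$, so its variance is at most $1$. ∎

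*Proof of Theorem 1.* Condition on $\mathcal C_t$. Apart from $\psi_{t+1}$, the tokens are then affine in $Z$. So the gate part of $\vartheta_t^{(1)}$ equals $w+WZ$, where $W$ has rank at most $Hd$. Let $\Pi$ be the orthogonal projection onto $\ker W$, and condition also on $(I-\Pi)Z$.

Now $\Pi Z$ is standard Gaussian on $\ker W$, and for each $q$ every gate is a constant. By (4), $\Pi\Omega_tG_t$ lies in the image of a fixed polynomial map on $\mathbb R^m$ of degree at most $4^D$. If $\mathcal U$ is its set of directions, then
$$\|Z-\Omega_tG_t\|^2\ge\|\Pi Z-\Pi\Omega_tG_t\|^2\ge\|\Pi Z\|^2-\sup_{u\in\mathcal U}\langle\Pi Z,u\rangle^2 .$$
Lemma 2 and (2) give $\mathrm{Cap}_t(g)\le Hd+Cm\log(2\cdot4^D)\le CDS$. When this is at most $R/4$, (1) and (3) show that every $t\in\mathcal T$ contributes at least $a_0^2/4$ to the regret. ∎

### A.3 Proof of Theorem 2

If $S>R$, the claimed bound is nonpositive once $c\le1\le C$. Assume therefore that $S\le R$, and put
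$$M=(BT)^{T^{2D+1}},\qquad \ell=\log(T\log B).$$
Then $\log\log M\le CD\ell$. Lemma 3 bounds the circuit's input by $M$. Lemma 4 shows that such inputs lead to few distinguishable prediction vectors.

**Lemma 3 (Range).** *If $t\le T$ and all entries of $z_1,\dots,z_t$ have absolute value at most $T$, then $\|\vartheta_t\|_\infty\le M$.*

*Proof.* The embedded tokens are bounded by $BT$. Suppose a layer's inputs are bounded by some $L\ge BT$. Its features are then bounded by $B^2L\le L^3$, and its writes by $L^6$. Its transitions have absolute row sums at most $\max\{B,1+dL^6\}\le L^7$. Unrolling the recurrence bounds its states by $L^{7T}$. Its reads and outputs are therefore at most $L^{7T+5}\le L^{T^2}$.

Hence all states, reads and residual coordinates are at most $L_D=(BT)^{T^{2D}}$. By (4), $\|\vartheta_t\|_\infty\le L_D^3+B^3L_D\le L_D^5\le M$. ∎

Let $\operatorname{clip}$ denote projection onto $[-T,T]$.

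**Lemma 4 (A short list of predictions).** *There is a finite set $\mathcal Y\subset\mathbb R^R$, independent of the data, with*
$$\log|\mathcal Y|\le\mathcal I:=CD^3S\ell$$
*and the following property. For every $\vartheta$ with $\|\vartheta\|_\infty\le M$, some $Y\in\mathcal Y$ satisfies $|\operatorname{clip}F_q(\vartheta)-Y_q|\le2/T$ for all $q$.*

*Proof.* Set $n=\lceil11^{D+1}\log M+\log T\rceil$ and $\delta=e^{-n}$. Then $\log n\le CD\ell$.

*Replacing the sigmoid.* On the strip $|\operatorname{Im}z|\le\pi/2$ we have $\operatorname{Re}e^{-z}\ge0$, so $\operatorname{sig}$ is analytic there and bounded by $1$. By Cauchy's estimate with radius $3/2$, its $i$th Taylor coefficient at any real point has absolute value at most $(2/3)^i$.

For each integer $j$ with $|j|\le n$, let $s_n$ equal the degree-$n$ Taylor polynomial at $j$ on $[j-\frac12,j+\frac12)$. Let $s_n=0$ to the left of these intervals and $s_n=1$ to the right. The Taylor error is at most $\sum_{i>n}3^{-i}\le\delta$, and the error in the two tails is at most $\delta$. So $|s_n-\operatorname{sig}|\le\delta$ on $\mathbb R$, and $s_n$ has $2n+2$ breakpoints. Let $\tilde F_q$ be the circuit (4) with $s_n$ in place of $\operatorname{sig}$.

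*Propagating the error.* Fix $\vartheta$ with $\|\vartheta\|_\infty\le M$. We claim that the reads of layers $1,\dots,r$ are bounded by $M^{11^r}$ in both circuits and differ by at most $M^{11^r}\delta$. This is vacuous for $r=0$. Assume it for $r-1$, and put $L=M^{11^{r-1}}$.

The features of layer $r$ are bounded by $M+B^3L$ and differ by at most $B^3L\delta$. The gates are bounded by $2$ and differ by at most $\delta+B^3L\delta$. So all arguments of $P^{(r)}$ are bounded by $L^2$ and differ by at most $L^2\delta$. Each coordinate of $P^{(r)}$ has degree at most $5$ and coefficient sum at most $d+B+2\le L/5$. Its values are therefore bounded by $L^{11}$ and differ by at most $(L/5)\cdot5L^8\cdot L^2\delta=L^{11}\delta$. This proves the claim, and
$$|F_q(\vartheta)-\tilde F_q(\vartheta)|\le B^3M^{11^D}\delta\le1/T .\tag{5}$$

*Counting.* We build successively finer partitions of $\mathbb R^m$, starting from the trivial one at $r=0$. On each cell of the $r$th partition, all reads of layers $1,\dots,r$ in all $R$ circuits $\tilde F_q$ will be polynomials in $\vartheta$ of degree at most $(n+4)^r$.

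On such a cell, the features of layer $r+1$ obey the same degree bound. Split the cell by the signs of all differences between a gate preactivation of that layer and a breakpoint of $s_n$. There are at most $RS(2n+2)$ such polynomials. On each new cell, every gate of the layer is a polynomial of degree at most $n(n+4)^r$. By the form of the monomials in Lemma 1, the new reads have degree at most $(n+4)^{r+1}$.

After layer $D$, split once more by the signs of $\tilde F_q-j/T$ for all $q$ and all integers $|j|\le T^2$. On a final cell, each $\operatorname{clip}\tilde F_q$ varies by at most $1/T$. Choose one point in each final cell, and put the value of $(\operatorname{clip}\tilde F_q)_q$ at that point in $\mathcal Y$. Together with (5), this gives the approximation property.

Applying Warren's bound at each of the $D+1$ splits gives
$$\log|\mathcal Y|\le(D+1)\,m\log\!\big(22(n+4)^D\,RS(2n+2)(2T^2+1)\big)\le CDS(D\log n+\log T)\le CD^3S\ell .\qquad∎$$

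*Proof of Theorem 2.* Fix $t\in\mathcal T$, write $N=N_t\ge R/2$, and restrict the vectors of $\mathcal Y$ to the candidate keys. Put $\varrho^2=\exp(-2-4\mathcal I/R)$.

A ball of radius $\varrho\sqrt N$ in $\mathbb R^N$ has volume at most $(2\pi e\varrho^2)^{N/2}$, so its standard Gaussian measure is at most $(e\varrho^2)^{N/2}$. Therefore, on $\{a_t>0\}$,
$$\mathbb P\big(\operatorname{dist}(a_tZ,\mathcal Y)\le a_t\varrho\sqrt N\ \big|\ \mathcal C_t\big)\le e^{\mathcal I}(e\varrho^2)^{N/2}\le e^{-R/4}.$$
By Chebyshev's inequality, all entries of $z_1,\dots,z_t$ and of $a_tZ$ lie in $[-T,T]$ with probability $1-O(1/T)$. By (3), with probability at least $1/4$ these bounds hold, $a_t\ge a_0$, and $\operatorname{dist}(a_tZ,\mathcal Y)>a_0\varrho\sqrt N$.

On that event, clipping $G_t$ cannot increase its distance from $a_tZ$. Lemmas 3 and 4 then give
$$N^{-1/2}\|G_t-a_tZ\|+2/T\ge a_0\varrho,\qquad\text{so}\qquad N^{-1}\|G_t-a_tZ\|^2\ge a_0^2\varrho^2/2-4/T^2 .$$
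Summing (1) over $\mathcal T$ yields $\mathrm{Reg}_T(g)\ge cTe^{-4\mathcal I/R}-1$. ∎

### A.4 Proof of Theorem 3

We use the Karpinski–Macintyre bound in the form of Anthony and Bartlett (1999, Theorem 8.14). Suppose a binary function class has $m$ real parameters and is evaluated by at most $\tau$ arithmetic operations, comparisons and exponentiations, of which at most $k$ are exponentiations ($k\ge1$). Then its VC dimension is $O(m^2k^2+mk\tau)$.

Apply this to the functions $q\mapsto\mathbf 1\{F_q(\vartheta)>0\}$, with parameter $\vartheta$. Supply the constants in (4), including the vectors $A^{(r)}(\psi^{(q)},0)$, as the instance. Then $k=S$ and $\tau=O(S^2)$, so the VC dimension is $O(S^4)$.

Fix $t\in\mathcal T$ and write $N=N_t$. For small $c$, the VC dimension is at most $N/100$. By Sauer's lemma, at most $e^{N/10}$ patterns $s\in\{0,1\}^N$ occur on the candidate keys. For each of them put
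$$E_s=\sum_qZ_q^2\,\mathbf 1\big\{\mathbf 1\{Z_q>0\}\ne s_q\big\}.$$
Given $\mathcal C_t$, we have $\mathbb Ee^{-E_s}=((1+3^{-1/2})/2)^N\le e^{-0.23N}$. By Markov's inequality and a union bound, every $E_s$ exceeds $N/10$ with probability at least $1-e^{-0.03N}$. If $G_t$ has pattern $s$, then $\|G_t-a_tZ\|^2\ge a_t^2E_s$. Equations (1) and (3) finish the proof. ∎

## Appendix B. Constructions: proofs

We define an ideal predictor that uses quantized regressors (§B.1) and realize it with a packed state (§B.2). Proposition 2 changes only the decoder (§B.3).

### B.1 The ideal predictor

Let $b=\lceil\log_2(1/\varepsilon)\rceil$ and $Q=2^b$. Round each coordinate $x$ of a regressor to the nearest level $jQ^{-1/2}$, where $j$ is an integer with $-Q/2\le j<Q/2$. The error is at most $Q^{-1/2}$ if $|x|\le\sqrt Q/2$, and at most $|x|$ otherwise. In both cases it is at most $Q^{-1/2}(1+2x^2)$. Call $j\bmod Q$ the *digit* of $x$. By two's complement, the level is a linear function of the $b$ bits of the digit.

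Let $\hat x_s$ be the rounded regressor, except that $\hat x_1=0$. Put $\chi_t=\hat x_{\rho(t+1)}$ for $t\ge R$ and $\chi_t=0$ for $t<R$. With $\mu=1-T^{-1/2}$ and $\bar\theta_0=0$, define
$$\bar\theta_t=\mu\bar\theta_{t-1}+(1-\mu)y_t\chi_{t-1},\qquad g_t^{\rm id}=\chi_t^\top\bar\theta_t .\tag{6}$$
This is ACE's exponential-kernel predictor applied to rounded regressors.

**Lemma 5 (Ideal regret).** *We have $\mathrm{Reg}_T(g^{\rm id})\le C(\sqrt T+T/Q)$. If instead $\hat x_s=x_s$ for all $s\ge2$, the term $T/Q$ can be dropped.*

*Proof.* Times $t<R$ contribute nothing. Given the keys, the vectors $\xi_s=x_{\rho(s)}$ for $s>R$ are iid standard Gaussian. Let $\theta_t^\circ=(1-\mu)\sum_{R<s\le t}\mu^{t-s}\xi_sy_s$ and $g^\circ_t=\xi_{t+1}^\top\theta_t^\circ$. Given $\theta$, the terms $\xi_sy_s$ are independent with mean $\theta$. Since $g_t^{\rm Bayes}=\mathbb E[\xi_{t+1}^\top\theta\mid z_{1:t}]$,
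$$\mathbb E(g_t^\circ-g_t^{\rm Bayes})^2\le\mathbb E\|\theta_t^\circ-\theta\|^2\le C\mu^{2(t-R)}+C(1-\mu).$$
These terms sum to $O(\sqrt T)$.

The $L^6$ norm of $\chi_{s-1}-\xi_s$ is at most $C$ for $s\le2R$ and at most $CQ^{-1/2}$ afterwards. For $t\ge2R$, the weights on $s\le2R$ sum to at most $\mu^{t-2R}$. Hölder's and Minkowski's inequalities give
$$\|g_t^{\rm id}-g_t^\circ\|_{L^2}\le C\big(Q^{-1/2}+\mu^{(t-2R)_+}\big).$$
The squares sum to $O(T/Q+R+\sqrt T)$, and $R\le\sqrt T$. Without rounding, the terms involving $Q$ are absent. ∎

### B.2 Proof of Proposition 1

Let $n=\lfloor\frac12\log_2R\rfloor$, and suppose first that $b\le n$. One state coordinate will hold $k=\lfloor n/b\rfloor$ digits. We begin with hard gates $\mathbf 1\{\cdot>0\}$ and assume that all token entries lie in $[-T,T]$. Each layer has one head and writes to fresh residual coordinates. Unused state coordinates stay zero, and all convolutions except the last are the identity.

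**Addresses.** Distinct keys are at distance more than $1$. For a standard Gaussian vector $v$, a union bound shows that the numbers $\langle v,\psi^{(q)}\rangle$ are pairwise more than $R^{-2}$ apart with probability above $1/2$. Also, $\|v\|^2\le2d_{\rm key}$ with probability at least $1/2$. Fix a vector $v$ with both properties, and rank the keys $0,\dots,R-1$ by their projections.

Choose cuts $\kappa_0<\dots<\kappa_R$ at the midpoints between consecutive projections and at distance $1$ beyond the two extremes. Set $\kappa_i=\kappa_R$ for $i>R$. The key of rank $i$ projects into $(\kappa_i,\kappa_{i+1})$. It is assigned *register* $\lfloor i/k\rfloor$ and *slot* $i\bmod k$.

**Product and threshold units.** With $\Phi=0$, one state coordinate outputs the product of any three affine functions of the stream.

For thresholds, suppose the stream contains $\iota_t=t\bmod2$. Let $u_t$ be an affine function of the stream with $|u_t|\le\Lambda-1$. Use one coordinate with write $\iota_t$, read factor $1-\iota_t$ and gate $\mathbf 1\{u_t-\Lambda\iota_t>0\}$. At odd times it is reset to $1$ and outputs $0$. At even times it outputs $\mathbf 1\{u_t>0\}$. Add a second coordinate with $\iota_t$ and $1-\iota_t$ exchanged. The two outputs sum to $\mathbf 1\{u_t>0\}$ for $t\ge2$, and to $0$ for $t=1$. In the stack below, $\Lambda=2T$ suffices.

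**The eight layers.**

1. *Clock.* Transition $-1$ with write $1$ produces $\iota_t$. A planar rotation $\Phi$ by $\pi/R$ with write $(\Phi-I)(1,0)^\top$ produces $(\cos(\pi t/R)-1,\ \sin(\pi t/R))$. Every phase shift of this sinusoid is now affine in the stream.

2. *Registers and digits.* Threshold units compute the cycle parities $\beta_t=\mathbf 1\{\sin(\pi(t-\frac12)/R)>0\}$ and $\beta_{t+1}$. For $\psi\in\{\psi_t,\psi_{t+1}\}$ they compute the indicator of each register $a$ as
$$\mathbf 1\{\langle v,\psi\rangle>\kappa_{ak}\}-\mathbf 1\{\langle v,\psi\rangle>\kappa_{(a+1)k}\}.$$
A further $p(Q-1)$ units compute the digits of $x_t$.

3. *Slots.* If $a$ is the register of $\psi$, then $\kappa_{ak+j}$ is linear in the register indicators. Thresholding $\langle v,\psi\rangle-\kappa_{ak+j}$ for $0\le j\le k$ and taking consecutive differences gives the slot indicators of both keys.

4. *Write values and read selectors.* For each bank $\beta\in\{0,1\}$, coordinate $i\le p$ and register $a$, product units form
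$$w_{\beta,i}=\mathbf 1\{\beta_t=\beta\}\cdot\operatorname{digit}(x_{t,i})\cdot Q^{\operatorname{slot}(\psi_t)},\qquad s_{\beta,a}=\mathbf 1\{\beta_{t+1}\ne\beta\}\cdot\mathbf 1\{\operatorname{reg}(\psi_{t+1})=a\}.$$

5. *Memory.* The state coordinate $(\beta,a,i)$ has write $\mathbf 1\{\operatorname{reg}(\psi_t)=a\}\,w_{\beta,i}$ and read factor $s_{\beta,a}$. Its gate has preactivation
$$\cos\frac{\pi}{2R}+(-1)^\beta\cos\frac{\pi(t-1)}R ,$$
which is negative exactly at the first step of each cycle of parity $\beta$. The output $V_i$ is the sum of the reads over $\beta$ and $a$.

6. *Decoder.* Every function on $\{0,\dots,2^n-1\}$ is affine in the thresholds at half-integers. So $p2^n\le p\sqrt R$ units give all bits of $V_1,\dots,V_p$.

7. *Selection.* For each $i$, multiply the indicator of slot $j$ of $\psi_{t+1}$ by the level encoded in bits $jb,\dots,jb+b-1$ of $V_i$, and sum over $j$. Write the resulting vector to the stream twice.

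8. *Belief.* A width-two convolution delays one copy by one step. Then $p$ coordinates with fixed transition $\mu$ compute (6).

**Correctness.** A bank is cleared when a cycle of its parity begins, and it receives each key's digits once during that cycle. At the end of the cycle, each of its coordinates is the integer whose base-$Q$ digits are those of the keys in the corresponding register. This integer is less than $Q^k\le2^n$, and it stays fixed throughout the next cycle.

For $t\ge R$, the selectors read the bank of the cycle preceding the one that contains $t+1$. For $t<R$, they read an empty bank. At $t=1$ all register indicators vanish, so the first regressor is stored as $0$. Thus layer 7 outputs $\chi_t$, and the stack outputs $g_t^{\rm id}$. Its width is $O(R/k+Q+\sqrt R+n)=O(Rb/n)$, as required.

If $b>n$, then $\log(1/\varepsilon)\ge\frac13\log R$, so width $O(R)$ is allowed. Take $k=1$ and $w_{\beta,i}=\mathbf 1\{\beta_t=\beta\}x_{t,i}$, omit the quantizer and decoder, and let layer 7 copy $V$. This realizes the unrounded predictor of Lemma 5. In both cases, $\mathrm{Reg}_T(g^{\rm id})\le C\varepsilon T$.

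**Finite slopes.** Replace each hard gate $\mathbf 1\{u>0\}$ by $\operatorname{sig}(\lambda u)$, and call the resulting predictor $g^\lambda$. Before this scaling, the stack has size $T^{O(1)}$. For every $\lambda$, all transitions have Euclidean operator norm at most $1$.

Put $\zeta=\max\{1,\max_{t\le T}\|z_t\|_\infty\}$. By induction over the layers, all states, residual coordinates and unscaled preactivations are at most $(T\zeta)^{C_1}$, where $C_1$ does not depend on $\lambda$. The predictor $g^{\rm id}$ obeys a bound of the same form.

Let $\mathcal E$ be the event that $\zeta\le T$ and that every regressor coordinate up to time $T$ is at distance at least $\eta$ from every quantizer threshold in use. Token entries have exponential tails, and at most $\sqrt R$ thresholds are in use. So $\mathbb P(\mathcal E^c)\le CTe^{-cT}+CT^2\eta$. By Cauchy–Schwarz,
$$\sum_{t\le T}\mathbb E\big[(g_t^\lambda-g_t^{\rm id})^2\mathbf 1_{\mathcal E^c}\big]\le T^{C_2}\,\mathbb P(\mathcal E^c)^{1/2},\tag{7}$$
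where $C_2$ depends on neither $\lambda$ nor $\eta$. Taking $\eta=T^{-2C_2-3}$ makes (7) at most $1$.

On $\mathcal E$, every gate in use in the hard stack has a preactivation of absolute value at least $\eta$ at times $t\ge2$. For the quantizer this is the definition of $\mathcal E$, and all other margins are at least $c/R^2$. Gates at $t=1$ multiply the zero state and have no effect.

Let $\delta_r$ be the largest difference between the soft and hard residual streams after layer $r$, so that $\delta_0=0$. For a suitable constant $C_3$, the condition $T^{C_3}\delta_{r-1}\le\eta/2$ ensures that the preactivations of layer $r$ keep their signs with margin $\eta/2$. The soft and hard gates then differ by at most $e^{-\lambda\eta/2}$. Unrolling the nonexpansive recurrence gives
$$\delta_r\le T^{C_3}\big(\delta_{r-1}+e^{-\lambda\eta/2}\big).$$
With $\lambda=2T/\eta$, the condition holds inductively and $\delta_8\le T^{O(1)}e^{-T}$. Hence $\mathrm{Reg}_T(g^\lambda)\le2\,\mathrm{Reg}_T(g^{\rm id})+O(1)\le C\varepsilon T$, and $g^\lambda$ has size at most $T^C$. ∎

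### B.3 Proof of Proposition 2

We use the following result. It is Theorem 1.1 of Frijio (2026), with the bound on $r$ taken from its proof in §5 of that paper.

> For every sufficiently large $n$, there are an integer $n_0\ge0$ and polynomials $P_{lj}\in\mathbb Q[X,Y]$, each with at most $s$ monomials, such that
> $$Y^{n_0}\sum_{a=0}^{2^n-1}(-1)^aX^aY^{a^2}=\sum_{l=1}^J\prod_{j=1}^rP_{lj}(X,Y),$$
> where $\log(Jrs)=O(n/(\log n)^{1/4})$ and $r\le\log n$.

**Lemma 6 (Subexponential decoder).** *There is a feedforward network with two sigmoid hidden layers of width $\exp(O(n/(\log n)^{1/4}))$ and $n$ affine outputs with the following property. For every integer $0\le V<2^n$, output $i$ is positive if bit $i$ of $V$ is $1$, and negative otherwise.*

*Proof.* For $0\le i<n$, put $u=(V+\frac12)2^{-i}-\frac12$. The unique integer nearest to $u$ is $\lfloor V/2^i\rfloor$, whose parity is bit $i$ of $V$. At $X=e^{2\tau u}$ and $Y=e^{-\tau}$, the left side of the identity is a positive multiple of
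$$\sum_a(-1)^ae^{-\tau(a-u)^2}.$$
Fix $\tau$ so large that this sum has sign $(-1)^{\lfloor V/2^i\rfloor}$ for all $V$ and $i$. On the right side, each factor is a linear combination of at most $s$ exponentials of affine functions of $V$.

The first layer approximates these exponentials using $e^w=\lim_{L\to\infty}e^L\operatorname{sig}(w-L)$. The second approximates the products by finite differences, as in Lin et al. (2017). For a point $w_0$ with $\operatorname{sig}^{(r)}(w_0)\ne0$,
$$\prod_{j\le r}v_j=\lim_{\delta\to0}\frac1{\delta^r\operatorname{sig}^{(r)}(w_0)}\sum_{I\subseteq[r]}(-1)^{r-|I|}\operatorname{sig}\Big(w_0+\delta\sum_{j\in I}v_j\Big).$$
Only finitely many strict signs must be preserved, so a large $L$ and then a small $\delta$ suffice. Negate the outputs. The width is at most $nJ(rs+2^r)$. ∎

*Proof of Proposition 2.* Take $n=\lfloor c\log R\,(\log\log R)^{1/4}\rfloor$, with $c$ small enough that the width in Lemma 6 is at most $\sqrt R$. Since $\varepsilon\ge R^{-1/2}$, we have $Q\le2\sqrt R$ and $b\le n$ for large $R$.

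Use the stack of §B.2 with this $n$, and replace layer 6 by three layers. The first two apply the network of Lemma 6 to each $V_i$. Each sigmoid unit uses the same two coordinates as a threshold unit, with gates $\operatorname{sig}(u_t-\lambda\iota_t)$ and $\operatorname{sig}(u_t-\lambda(1-\iota_t))$. As $\lambda\to\infty$, its output tends to $\operatorname{sig}(u_t)$ for $t\ge2$. The third layer thresholds the network's outputs, with $\Lambda$ as large as needed. The stack has depth $10$ and width $O(Rb/n)$.

The last two layers see the decoder only through its threshold units. Those units have writes in $\{0,1\}$ and gates in $[0,1]$, so their outputs lie in $[0,T]$ whatever the decoder's weights. Thus $|g_t^\lambda|\le(T\zeta)^{C}$ still holds, and so does (7).

On $\mathcal E$, every limiting threshold preactivation at times $t\ge2$ is nonzero. Induction over the layers therefore gives $g_t^\lambda\to g_t^{\rm id}$ pointwise on $\mathcal E$ as $\lambda\to\infty$. By dominated convergence, some finite $\lambda$ gives $\mathrm{Reg}_T(g^\lambda)\le2\,\mathrm{Reg}_T(g^{\rm id})+O(1)\le C\varepsilon T$. ∎
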